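# A short proof that one-clock deterministic timed automata are efficiently identifiable in the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verwer, de Weerdt and Witteveen showed that one-clock deterministic timed automata can be identified in the limit from polynomial time and data. We give a short, self-contained proof, with time constants written in binary. Our algorithm does not try to recover the clock resets of the target. It allows superfluous resets, and a pigeonhole argument bounds their cost. We also prove the required bound on distinguishing strings from scratch.

## 1 Introduction

Timed automata [1] describe systems whose behavior depends on the delays between events. Identifying such an automaton means recovering its language from accepted and rejected timed strings. Verwer, de Weerdt and Witteveen [2] showed that for deterministic automata with one clock (1-DTAs) this is possible in the limit from polynomial time and data.

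Their proof has two parts. The first, established in a separate paper [3], is that inequivalent 1-DTAs disagree on a string of polynomial length. The second analyzes an algorithm that must be steered to the correct guard, reset and target of each transition, and that returns to a state whenever a smaller clock value becomes reachable there. Both results appear in the journal version [4], and we know of no other proof. Resets are also the obstacle in later work on query learning in dense time. The algorithm of An et al. [5] is exponential unless the teacher reveals them. Doveri, Ganty and Srivathsan [6] obtain a canonical automaton by resetting whenever possible, but its size can be exponential in the bit length of the constants.

In this paper we replace both parts. For the first, we observe that the clock values of a state are pairwise inequivalent up to a threshold and equivalent from there on, and that this threshold lies at a guard boundary. For the second, we use a different algorithm. It resets the clock only when entering certain states, called *roots*. When it needs too many states to continue from one root without resetting, it turns all of them into roots and starts again. A single test determines its transitions, and they need not match those of the target. To our knowledge, the threshold argument and the restart rule are new.

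Several other ideas are borrowed. From [2] we keep the construction of one transition at a time, tested against oppositely labeled examples with a common suffix. The outline of Lemma 3, which counts resets and replaces reset-free loops by waiting, follows [3]. Equivalence up to a given length is due to Moore [7]. Naming states by strings that reach them is standard [8], and the freedom to add resets is used in [6]. Recording the answers in an ideal run to obtain a characteristic set is a technique of Goldman and Mathias [9]. No result of these papers is assumed.

Sections 2 and 3 give the definitions, and Section 4 bounds distinguishing strings. Section 5 presents the algorithm, Section 6 proves the theorem, and Section 7 concludes.

## 2 Deterministic one-clock timed automata

We use the model of [2]. A *timed string* $w=(a_1,t_1)\dots(a_\ell,t_\ell)$ consists of symbols $a_i$ from a finite nonempty alphabet $\Sigma$ and delays $t_i\in\mathbb N$. Its length is $|w|=\ell$ and its *duration* is $d(w)=\sum_i t_i$. We write $w^{+t}$ for $w$ with its first delay increased by $t$. For the empty string $\lambda$ we put $\lambda^{+t}=\lambda$.

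**Definition 1.** A *1-DTA* $\mathcal A=\langle Q,x,\Sigma,\Delta,q_0,F\rangle$ has a finite set of states $Q$, a clock $x$, a start state $q_0$, final states $F\subseteq Q$, and a finite set $\Delta$ of transitions $\langle q,q',a,c\le x\le c',r\rangle$. Here $q,q'\in Q$, $a\in\Sigma$, $c\in\mathbb N$, $c'\in\mathbb N\cup\{\infty\}$ and $r\in\{\text{true},\text{false}\}$. Distinct transitions with the same source $q$ and label $a$ have disjoint *guards* $c\le x\le c'$.

A *timed state* is a pair $(q,v)$ of a state and a *valuation* $v\in\mathbb N$. Reading $(a,t)$ in $(q,v)$ fires the transition with source $q$ and label $a$ whose guard contains $v+t$, if there is one. This leads to $(q',0)$ if $r$ is true (a *reset*), and to $(q',v+t)$ otherwise. A string is *accepted from* a timed state if it leads from there to a final state. The language $L(\mathcal A)$ consists of the strings accepted from $(q_0,0)$. A string *ends in* the timed state to which it leads from $(q_0,0)$. The size $|\mathcal A|$ is the length of a description of $\mathcal A$ with binary constants.

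Adding a rejecting sink and at most $|\Delta|+(|Q|+1)|\Sigma|$ transitions makes $\mathcal A$ *complete*, meaning that a transition can always be fired. Throughout, the target $\mathcal A$ is complete, has $n$ states and $m$ transitions, and has language $L$. Let $M$ be its largest finite constant plus one. We write $\sigma\cdot a$ for the timed state reached from $\sigma$ by reading $(a,0)$. Two facts will be used repeatedly.

**(F1)** A string $w$ is accepted from $(q,v+t)$ if and only if $w^{+t}$ is accepted from $(q,v)$.

**(F2)** Replacing a delay or an initial valuation that is at least $M$ by another such value does not change the transitions fired.

The first is immediate. The second holds because at each step the clock values in the two runs are equal or both at least $M$.

## 3 Efficient identification in the limit

A *sample* for $L$ is a pair $S=(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. Its size is the total length of its strings, and inclusion of samples is componentwise. An automaton is *consistent* with $S$ if it accepts all of $S_+$ and none of $S_-$.

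**Definition 2** ([10, 2]). A class of automata is *efficiently identifiable in the limit* if some algorithm satisfies the following two conditions.

- It runs in time polynomial in the size of its input sample.
- Each $\mathcal A$ in the class has a *characteristic set* of size polynomial in $|\mathcal A|$. This is a sample $S_{cs}$ for $L(\mathcal A)$ such that, on every sample $S\supseteq S_{cs}$ for $L(\mathcal A)$, the algorithm returns an automaton with language $L(\mathcal A)$.

We count symbols and arithmetic operations, but we also bound all time values, so the result holds equally when sizes and running times are counted in bits. As in [2], the output will be consistent with every input sample.

## 4 Polynomial distinguishability of 1-DTAs

For $k\in\mathbb N\cup\{\infty\}$, write $\sigma\sim_k\sigma'$ if the same strings of length at most $k$ are accepted from the timed states $\sigma$ and $\sigma'$ of $\mathcal A$. We abbreviate $\sim_\infty$ to $\sim$. By (F1), adding the same amount to both valuations preserves $\sim_k$.

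The *threshold* $\theta_k(q)$ is the least $v$ with $(q,v)\sim_k(q,v+1)$. It exists by (F2).

**Lemma 1.** *For all $k$, $q$ and $\sigma$, the set $\{v\mid(q,v)\sim_k\sigma\}$ is empty, a singleton, or $[\theta_k(q),\infty)$.*

*Proof.* By (F1), all $(q,v)$ with $v\ge\theta_k(q)$ are $\sim_k$-equivalent. It remains to show that $(q,v)\sim_k(q,v+t)$ with $t>0$ implies $v\ge\theta_k(q)$. Repeated use of (F1) gives
$$(q,v)\sim_k(q,v+Mt)\quad\text{and}\quad(q,v+1)\sim_k(q,v+1+Mt).$$
The right-hand sides are equivalent by (F2), so $(q,v)\sim_k(q,v+1)$. ∎

Let $K$ consist of the numbers $c$ and $c-1$, for all lower bounds $c$ of guards of $\mathcal A$. Then $|K|\le2m$, and $0\in K$ by completeness.

**Lemma 2.** *For every finite $k$ and every state $q$, we have $\theta_k(q)\in K$.*

*Proof.* We use induction on $k$, starting from $\theta_0(q)=0$. Suppose that $\theta=\theta_{k+1}(q)\notin K$. Then $\theta>0$, and some string $(a,t)w$ with $|w|\le k$ distinguishes $(q,\theta-1)$ from $(q,\theta)$. Here $t=0$, since otherwise $(a,t-1)w$ would distinguish $(q,\theta)$ from $(q,\theta+1)$. Hence
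$$(q,\theta-1)\cdot a\ \not\sim_k\ (q,\theta)\cdot a\ \sim_k\ (q,\theta+1)\cdot a.$$
Neither $\theta$ nor $\theta+1$ is a lower bound of a guard, so these three steps fire the same transition, say to $q'$. It does not reset, because the first two results differ. Thus $(q',\theta-1)\not\sim_k(q',\theta)\sim_k(q',\theta+1)$. This means $\theta=\theta_k(q')\in K$, a contradiction. ∎

**Lemma 3.** *If $\sigma\not\sim\sigma'$, then some string of length $O(mn^4)$ with delays at most $M$ distinguishes $\sigma$ from $\sigma'$.*

*Proof.* For states $p,q$, the sets $I_k(p,q)=\{v\mid(q,v)\sim_k(p,0)\}$, $k\in\mathbb N$, form a decreasing chain. By Lemmas 1 and 2, the chain contains at most $2m$ distinct infinite sets, at most one singleton, and possibly the empty set. So it decreases strictly at most $2m+1$ times.

Take a shortest distinguishing string, of length $\ell$. By (F2) we may cap its delays at $M$. For $0\le i<\ell$, let $\sigma_i,\sigma_i'$ be the timed states reached from $\sigma,\sigma'$ after $i$ symbols. By minimality, a shortest string distinguishing $\sigma_i$ from $\sigma_i'$ has length exactly $\ell-i$.

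Call position $i$ *marked* if one of its two valuations is $0$. Its timed states are then $(p,0)$ and $(q,v)$ in some order, with $v\in I_{\ell-i-1}(p,q)\setminus I_{\ell-i}(p,q)$. Hence at most $n^2(2m+1)$ positions are marked.

Within a block of consecutive unmarked positions, neither run resets. Suppose that positions $i<j$ of one block carry the same pair of untimed states. Between them, both valuations grow by the same amount $t$. If $w$ is the suffix after position $j$, then $w^{+t}$ distinguishes $\sigma_i$ from $\sigma_i'$ by (F1), although $|w|<\ell-i$. So every block has at most $n^2$ positions, and $\ell=O(mn^4)$. ∎

Applied to the disjoint union of two automata, Lemma 3 gives the polynomial distinguishability theorem of [3].

## 5 Identifying 1-DTAs efficiently in the limit

Algorithm 1 builds a 1-DTA $\mathcal H$ from a sample $S$. We first describe its ingredients.

**The states.** The algorithm keeps a set $Z$ of timed strings, the *roots*, and a set $U_z$ of timed strings for each root $z$. The states of $\mathcal H$ are the pairs $s=(z,u)$ with $z\in Z$ and $u\in U_z$. Such a state stands for reading $z$, resetting the clock, and then reading $u$ without a reset. For $v\ge d(u)$, put
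$$[s,v,w]=z\,u\,w^{+(v-d(u))}.$$
The aim is that
$$\mathcal H\text{ accepts }w\text{ from }(s,v)\iff[s,v,w]\in L.\tag{1}$$

**The moves.** A *move* $\mu=(s',r)$ specifies the target and reset of a transition. A state with root $z$ has two kinds of moves:

- $((z',\lambda),\text{true})$ with $z'\in Z$, which resets the clock and enters a root;
- $((z,u'),\text{false})$ with $u'\in U_z$, which keeps both the clock and the root.

A move made at valuation $v$ leaves the valuation $v_\mu$, which is $0$ in the first case and $v$ in the second.

**The guards.** A *conflict* for $(s,a,\mu)$ at $v$ is a pair of strings of the form
$$[s,v,(a,0)w]\quad\text{and}\quad[s',v_\mu,w],\tag{2}$$
one in $S_+$ and the other in $S_-$. Let $\mathsf{conflict}(s,a,\mu,c)$ be the least $v\ge c$ at which there is a conflict, or $\infty$ if there is none. The algorithm sweeps the valuations upward and keeps a move until its first conflict. The variable $\mathit{next}(u,a)$ records how far the sweep has come for $u$ and $a$.

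**The budget.** When $|U_z|$ exceeds a budget $B$, all strings in $zU_z=\{zu\mid u\in U_z\}$ become roots, the budget grows by one, and a new *round* starts.

**Algorithm 1.** The input is a sample $S$, and $\Sigma$ is the set of symbols occurring in it. All choices follow a fixed order that does not depend on $S$.

```
 1  Z := {λ};  B := 1
 2  discard all transitions and all sets U_z            (a round starts)
 3  for all z ∈ Z do
 4     U_z := {λ};  next(λ,a) := 0 for all a ∈ Σ
 5     while next(u,a) < ∞ for some u ∈ U_z and a ∈ Σ do
 6        choose such u, a with c := next(u,a) least;  s := (z,u)
 7        if conflict(s,a,μ,c) = c for every move μ then
 8           add u' := u(a, c − d(u)) to U_z;  next(u',b) := c for all b ∈ Σ
 9           if |U_z| > B then { Z := Z ∪ zU_z;  B := B + 1;  go to line 2 }
10        choose a move μ = (s',r) with c' := conflict(s,a,μ,c) > c
11        add the transition ⟨s, s', a, c ≤ x ≤ c' − 1, r⟩;  next(u,a) := c'
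12  let H have start state (λ,λ) and final states {(z,u) | zu ∈ S₊}
13  if H is consistent with S then return H, else return the prefix tree of S₊
```

Here $\infty-1=\infty$. The *prefix tree* has $\lambda$ and the prefixes of strings in $S_+$ as states, and $S_+$ as final states. It goes from $u$ to $u(a,t)$ by a resetting transition with label $a$ and guard $x=t$, so it accepts exactly $S_+$.

The algorithm is well defined. For a fixed root, $c$ never decreases during the while loop, and a string added in line 8 has duration $c$. So $c\ge d(u')$ for all $u'\in U_z$, and the strings in (2) are defined. For the string $u'$ of line 8, the move $((z,u'),\text{false})$ has no conflict at $c$, because the two strings in (2) coincide. Hence $u'$ is new, and line 10 always finds a move.

The sets $U_z$ and $Z$ are always prefix-closed. In line 12, the guards leaving $(z,u)$ with any one label partition $[d(u),\infty)$, so $\mathcal H$ is a 1-DTA.

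*Example 1.* Let $L=\{(a,t)(a,t')\mid t+t'\le9\}$, with a sample that contains the first conflict of every move tested. The first round adds the root $(a,0)$, and the second adds $(a,1)$ and $(a,1)(a,0)$. In the third and last round, the start state gets three transitions. Those with guards $x=0$ and $x=1$ reset the clock and enter the roots $(a,0)$ and $(a,1)$. The one with guard $x\ge2$ enters $(\lambda,(a,2))$ without a reset. These three states lead to the final state under the guards $0\le x\le9$, $0\le x\le8$ and $2\le x\le9$. The reset at $x=1$ is superfluous, and the next guard compensates for it.

## 6 Properties of the algorithm

We first bound the running time. We then study the algorithm when all labels are known, and finally show that polynomially many labels produce the same behavior.

**Proposition 1.** *On every sample $S$, Algorithm 1 returns a consistent 1-DTA in polynomial time.*

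*Proof.* Line 13 ensures consistency. Let $P$ consist of $\lambda$ and all prefixes of strings in $S$. A conflict for $((z,u),a,\mu)$ at $v$ implies $zu(a,v-d(u))\in P$. Hence $Z\subseteq P$ and $zU_z\subseteq P$ throughout. A restart requires $B<|U_z|\le|P|$, so there are at most $|P|$ rounds.

Within a round, the successive finite values of $c'$ for fixed $z,u,a$ correspond to distinct nonempty strings in $P$. So line 6 selects each triple $z,u,a$ at most $|P|$ times, and each iteration calls $\mathsf{conflict}$ $O(|P|)$ times. A call can be answered by inspecting all pairs of sample strings, since the first string in (2) determines $v$ and $w$. No finite time value computed exceeds the largest duration of a string in $P$. ∎

The *ideal run* is the execution of lines 1–12 with $S_+=L$ and $S_-$ the complement of $L$. These sets may be infinite, but every step is still defined. We use this run only in the analysis.

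If $s=(z,u)$ and $zu$ ends in the timed state $(q,e)$ of $\mathcal A$, put $\varphi(s,v)=(q,e+v-d(u))$ for $v\ge d(u)$. By (F1), $[s,v,w]\in L$ exactly when $\mathcal A$ accepts $w$ from $\varphi(s,v)$. So in the ideal run, $(s,a,\mu)$ has no conflict at $v$ if and only if
$$\varphi(s,v)\cdot a\ \sim\ \varphi(s',v_\mu).\tag{3}$$
In that case we call $\mu$ *correct at $v$*.

**Lemma 4.** *The ideal run has at most $2n$ rounds. Throughout it, $|U_z|\le2n$ and $|Z|\le4n^2$.*

*Proof.* Consider a restart at a root $z$ with $B\ge n$, so that $|U_z|>n$. We claim that for some nonempty $u'\in U_z$, the last transition that $\mathcal A$ fires on $zu'$ is a reset.

Suppose not, and let $z$ end with valuation $e$. As $U_z$ is prefix-closed, every $zu$ with $u\in U_z$ ends in a timed state of the form $(q_u,e+d(u))$. By the pigeonhole principle, $q_{u'}=q_{u''}$ for some $u'$ added later than $u''$. In the iteration that added $u'$ we had $c=d(u')$ and
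$$\varphi(s,c)\cdot a=(q_{u'},e+c)=\varphi((z,u''),c).$$
So the move $((z,u''),\text{false})$ was correct at $c$, contrary to line 7. This proves the claim.

Thus some $zu'$ with $u'\ne\lambda$ ends in a timed state $(q,0)$. No root of the current round ends in $(q,0)$, since the resetting move to that root would have been correct when $u'$ was added. After the restart, $zu'$ is such a root. Roots are never removed, so this happens at most once for each state $q$.

There are therefore at most $n$ restarts with $B\ge n$, and at most $n-1$ earlier ones. It follows that $|U_z|\le2n$. Each restart adds at most $2n$ roots, so $|Z|\le4n^2$. ∎

**Lemma 5.** *The ideal run terminates after $O(mn^8)$ calls to $\mathsf{conflict}$.*

*Proof.* Fix a round, a state $s=(z,u)$, and a transition $\delta$ of $\mathcal A$ with label $a$. The valuations $v\ge d(u)$ for which reading $(a,0)$ in $\varphi(s,v)$ fires $\delta$ form an interval $J$. We show that line 10 chooses each move $\mu$ at most once for $s$ and $a$ with $c\in J$.

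Suppose that $\mu$ is chosen at $c_1<c_2$, both in $J$. Then (3) holds at $c_1$ and $c_2$. As a function of $v\in[c_1,c_2]$, each side of (3) is either constant or of the form $(q,v+e)$, for a fixed state $q$ and integer $e$. It follows that (3) holds on all of $[c_1,c_2]$:

- if both sides are constant, trivially;
- if exactly one side is constant, by Lemma 1;
- if neither side is constant, by (F1).

But the iteration at $c_1$ computed a value $c'$ with $c_1<c'\le c_2$ at which (3) fails, a contradiction.

By Lemma 4 there are $O(n)$ rounds, each with $O(n^3)$ states and $O(n^2)$ moves per state. With $m$ choices of $\delta$, this gives $O(mn^6)$ iterations, including those that restart. Each makes $O(n^2)$ calls. ∎

**Lemma 6.** *The automaton $\mathcal H$ built by the ideal run has language $L$.*

*Proof.* We prove (1) for all $s=(z,u)$ and $v\ge d(u)$ by induction on $|w|$. For $w=\lambda$ it is the definition of the final states. Let $w=(a,t)w'$. Reading $(a,t)$ in $(s,v)$ makes a move $\mu=(s',r)$ that is correct at $v+t$, by lines 10 and 11. It leads to $(s',v')$, where $s'=(z',u')$ and $v'=(v+t)_\mu\ge d(u')$. Since $[s,v,w]=[s,v+t,(a,0)w']$, correctness gives
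$$[s,v,w]\in L\iff[s',v',w']\in L.$$
By induction, the right-hand side holds exactly when $\mathcal H$ accepts $w'$ from $(s',v')$, that is, $w$ from $(s,v)$. Taking $s=(\lambda,\lambda)$ and $v=0$ in (1) proves the lemma. ∎

**Theorem 1.** *The class of 1-DTAs is efficiently identifiable in the limit.*

*Proof.* By Proposition 1, it remains to construct a characteristic set. For each call in the ideal run with a finite answer $v$, relation (3) fails at $v$. Choose by Lemma 3 a string $w$ that distinguishes its two sides, and take the two strings (2). Take also the string $zu$ for each state $(z,u)$ of $\mathcal H$, and the string $(a,0)$ for each $a\in\Sigma$. Let $S_{cs}$ consist of all these strings, labeled according to $L$.

Let $S\supseteq S_{cs}$ be any sample for $L$. It contains every symbol of $\Sigma$. Each call of the ideal run has the same answer on $S$. The answer cannot be smaller, because every conflict in $S$ is also a conflict when all labels are known. It cannot be larger, because $S_{cs}$ contains a conflict at the ideal answer whenever that is finite. By induction on the steps, the run on $S$ coincides with the ideal run, and it selects the same final states. By Lemma 6, $\mathcal H$ has language $L$. It is therefore consistent with $S$ and is returned.

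By Lemmas 4 and 5, $S_{cs}$ has $O(mn^8)$ strings. Prefix-closure gives $|z|<4n^2$ and $|u|<2n$ for every state $(z,u)$ of every round, so each string has length $O(mn^4)$. Hence $S_{cs}$ has polynomial size.

Finally, we bound the delays. Let $N$ be the number of calls in the ideal run. In a call with last argument $c$, (F2) shows that the labels of the strings (2) do not depend on $v$ once $v\ge c+M$. So a finite answer is at most $c+M$. Every $c$ is $0$ or an earlier answer, so all finite answers are at most $NM$. All delays in $S_{cs}$ are therefore at most $(N+1)M$, and have polynomially many bits. ∎

## 7 Conclusions

We have reproved the theorem of Verwer, de Weerdt and Witteveen from two counting arguments. Thresholds lie at guard boundaries, which keeps distinguishing strings short. Among more than $n$ states created from one root, one reveals a new reset of the target, which keeps the number of rounds small. The algorithm never has to find out which state this is.

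The identified automaton has $O(n^3)$ states and need not be minimal, and we have not optimized the exponents. The number of symbols in the characteristic set is bounded independently of the time constants. It would be interesting to know whether the restart rule also helps with efficient query learning of 1-DTAs, a direction proposed in [2].
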